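# On the number of paths needed to approximate a k-splittable flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

A k-splittable s-t-flow uses at most k paths, and finding one of maximal value is NP-hard. The uniform flows of Baier, Köhler, and Skutella recover a fraction 1−ε of the optimum in polynomial time if about k/ε paths may be used. The same value can be reached with O(k log(1/ε)) augmentations, so one may hope for an exponentially better bound on the number of paths.

We show that this hope is justified for fixed k and fails when k is part of the input. For every fixed k, a polynomial-time algorithm needs only 2k log₂(1+2/ε) paths. If k is part of the input, then Ω(k/√ε) paths are necessary unless P=NP, even in acyclic or undirected graphs with two capacity values.

For two variants with k in the input we prove a lower bound of Ω(k/ε), again unless P=NP. It is tight up to a constant factor and an additive logarithm of the largest capacity. The first variant has one commodity whose demand and cost budget must be met, while capacities may be exceeded by a factor 1+ε. The second is the concurrent flow problem for two commodities.

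## 1 Introduction

Every path that carries flow has to be set up and maintained, so a network operator prefers flows on few paths. Baier, Köhler, and Skutella [3] model this by a hard bound k on the number of paths. Under that bound the problem is hard to approximate, already for one commodity. In applications the bound is rarely rigid. It is therefore natural to ask how many additional paths an efficient algorithm needs in order to come close to the best flow on k paths.

The method of [3] gives a first answer. If all paths carry the same amount, the optimum can be found in polynomial time. The proof of [3, Theorem 11] shows that K such paths achieve a fraction K/(K+k) of the best k-splittable flow. Thus ⌈k/ε⌉ paths suffice for accuracy ε.

Capacity scaling reaches the same accuracy with only O(k log(1/ε)) augmenting paths. However, an augmenting path may use backward edges, and [3, Figure 2] shows that one augmentation can double the number of paths in a decomposition. We investigate whether this blow-up can be avoided.

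**Problem definition and notation.** We are given a directed or undirected graph G=(V,E) with positive integral capacities u_e and nodes s and t. The largest capacity is u_max. Parallel edges are allowed, since they can be subdivided.

A *flow on K paths* is a list of at most K simple s-t-paths with positive values. Its value |F| is the sum of these values. The *load* of an edge is the total value of the paths containing it. The *congestion* is the largest ratio of load to capacity, and a flow is *feasible* if its congestion is at most 1. We write OPT_k for the maximal value of a feasible flow on k paths. If the edges have costs c_e ≥ 0, the cost of a flow is the sum over all edges of cost times load.

In the multi-commodity case, commodity i has its own terminals, a demand D_i, and a path bound k_i. The *concurrent* problem asks for the largest λ such that λD_i units of every commodity can be routed feasibly.

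Throughout, 0<ε<1 and [k]={1,…,k}. The algorithms are described for directed graphs. They cover undirected graphs by the usual replacement of an edge vw with edges vp, wp, pp′, p′v, p′w of the same capacity, where pp′ bears the cost. Standard facts on flows can be found in [1].

**Related results from the literature.** In [3] it is shown that OPT_k can be approximated within 1/2, and that a ratio better than 2/3 is NP-hard to achieve for k=2. Koch and Spenke [13] exclude ratios better than 5/6 for every constant k ≥ 2. Koch, Skutella, and Spenke [12] separate the choice of path values from the routing and treat graphs of bounded treewidth. We also enumerate path values, but have to route them in arbitrary graphs. We know of no published lower bound on the number of paths that grows as ε tends to zero.

A related problem is to decompose a *given* flow into few paths. Hartman et al. [10] study this when part of the flow may be discarded. Cáceres et al. [4] and Grigorjew et al. [9] analyze decompositions into powers of two in acyclic graphs. In our setting the edge loads are unknown, and finding suitable loads is the main difficulty.

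Our proofs borrow several ideas.

- The description of minimum cuts by strong components of a residual graph is due to Picard and Queyranne [15].
- Rounding flows separately for each power of two follows Kolliopoulos and Stein [14].
- Azar and Regev [2] and Shepherd and Vetta [17] use edges of small capacity to confine large demands to prescribed routes.
- Chekuri and Khanna [5] combine clique constraints with Ramsey's theorem to prove hardness of packing problems.
- Even, Kortsarz, and Slany [7] encode label cover in fixed cost flows.

**Contribution of this paper.** Section 2 treats fixed k. We compute a feasible flow of value at least (1−ε)OPT_k on 2k log₂(1+2/ε) paths, in time polynomial in the input size and 1/ε (Theorem 5). The degree of the polynomial grows rapidly with k. The algorithm cuts the unknown optimal paths into pieces. It has to know how these paths share edges only along chains of small cuts, and such chains can be searched by dynamic programming.

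Section 3 gives a simple upper bound for the problem with costs and ℓ commodities. With O(ℓk_i/ε + log u_max) paths for commodity i, all demands and the budget can be met at congestion 1+ε (Theorem 6).

Section 4 contains the lower bounds, all for k as part of the input. The main one states that, unless P=NP, no polynomial-time algorithm reaches (1−ε)OPT_k with k/(16√ε) paths (Theorem 7). Hence the exponential gap between augmentations and paths cannot be removed by any efficient method.

The same construction shows that the term k/ε in Theorem 6 is best possible up to a constant factor. This holds for one commodity with costs (Theorem 10) and for two commodities without costs (Corollary 11). A different reduction rules out k·polylog(|E|/ε) paths, unless NP has quasi-polynomial algorithms (Theorem 12).

One gap remains. For a single commodity without costs and with k in the input, we place the optimal exponent of 1/ε between 1/2 and 1, but we do not determine it.

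## 2 The single-commodity case

Let A be the value of a maximal uniform exactly-k-splittable flow. By [3], it can be computed in polynomial time and satisfies OPT_k/2 ≤ A ≤ OPT_k. We assume A>0.

### 2.1 Few augmentations suffice

**Observation 1.** *A feasible flow of value at least (1−ε)OPT_k can be reached in polynomial time with at most k(1+⌈log₂(1/ε)⌉) augmentations.*

*Proof.* For j=0,…,⌈log₂(1/ε)⌉ put θ_j=A/(2^j k). In phase j, augment by θ_j along paths of residual capacity at least θ_j. Stop after k augmentations or when no such path is left.

We claim that the value after phase j is at least OPT_k − kθ_j. Before the phase it is at least OPT_k − 2kθ_j, by induction or, for j=0, by the bound on A. So the claim holds if k augmentations are made.

Otherwise the current flow is a maximal θ_j-integral flow. Rounding the k optimal path values down to multiples of θ_j shows that such a flow has value at least OPT_k − kθ_j. In the last phase, kθ_j ≤ εOPT_k. □

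### 2.2 Routing split paths

Let f_1 ≥ … ≥ f_k > 0. A *nested split* of these values consists of sizes g_1,…,g_r>0 and vectors a¹,…,a^r ∈ {0,1,2}^k such that

- f_i = Σ_j a^j_i g_j for every i, and
- the support of a^j is [k_j], where k=k_1 ≥ k_2 ≥ … ≥ k_r ≥ 1.

Thus path i is cut into a^j_i pieces of size g_j for each j. A path with a piece of type j also has a piece of every earlier type.

**Theorem 2.** *For every fixed k there is a polynomial-time algorithm with the following property. Suppose it is given values f_1,…,f_k and a nested split, and that a feasible flow on k paths with these values exists. Then it finds a feasible flow that consists, for every j, of Σ_i a^j_i paths of value g_j.*

The algorithm divides the capacity of each edge among the types and then solves one integral flow problem per type. We describe this division by labels.

A set S⊆[k] *fits* an edge e if Σ_{i∈S} f_i ≤ u_e. A *labeling* assigns a fitting set S_e to every edge. This label reserves room for a^j(S_e) := Σ_{i∈S_e} a^j_i pieces of type j. In the search for a labeling only distinct vectors a^j matter, so in Lemmas 3 and 4 we assume r ≤ 3^k. We put k_{r+1}=0.

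The *default label* of e is {i}, where i is the smallest index with f_i ≤ u_e. It is empty if there is no such index. A labeling is *j-proper* if every label is the default label or a nonempty subset of [k_j]. A (j+1)-proper labeling is also j-proper. For j ≤ r let E_j be the set of edges with u_e ≥ f_{k_j}. Every j-proper labeling satisfies

  a^j(S_e) ≥ 1 for all e∈E_j.  (1)

A *subproblem of level j* consists of a node set U and integral vectors b_1,…,b_{k_j} on U, each with sum zero. Its *size* is the sum of all positive entries of these vectors. We distinguish two kinds of labelings of G[U].

- A labeling is *exact* if its labels are subsets of [k_j] and, for each i ≤ k_j, sending one unit on every edge whose label contains i produces net outflow b_i.
- For j ≤ l ≤ r, a labeling S is *l-good* if there is an integral flow y in G[U] with 0 ≤ y_e ≤ a^l(S_e) and net outflow Σ_i a^l_i b_i.

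The next lemma shows that pieces of one type need to share edges only on a chain of small cuts.

**Lemma 3.** *Consider a subproblem of level j ≤ r and size at most p with an exact labeling S\*. Let H be the graph on U formed by the edges of G[U] in E_j, and let β=Σ_i a^j_i b_i. There are a chain ∅=W_0⊊W_1⊊…⊊W_m=U and an integral flow y in H with net outflow β such that:*

1. *y_e ≤ max{1, a^j(S\*_e)} for every e, and y_e ≤ 1 if both ends of e lie in the same part W_h∖W_{h−1};*
2. *at most 2p edges of H leave W_h, and y vanishes on the edges entering W_h;*
3. *for h<m, the set W_h consists of the nodes reachable in H from some set of at most p nodes once the edges leaving W_h are deleted.*

*Proof.* All edges with a nonempty label in S\* belong to H, and the flow with values a^j(S\*_e) has net outflow β. Among all integral flows in H with net outflow β and 0 ≤ y_e ≤ max{1, a^j(S\*_e)}, choose y to minimize Σ_e max{y_e−1, 0}.

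Form an auxiliary graph that contains e if y_e=0 and the reverse of e if y_e ≥ 1. Suppose an edge with y_e ≥ 2 has both ends in one strong component of this graph. Then its reverse lies on a cycle. Pushing one unit around the cycle respects the bounds and decreases the sum, a contradiction.

Order the strong components so that all auxiliary arcs between different components point backwards. Let W be the union of an initial segment. Every edge of H leaving W carries flow, and no edge entering W does. Write δ⁺(W) for the set of leaving edges. Then

  |δ⁺(W)| ≤ y(δ⁺(W)) = β(W) ≤ 2p.

Moreover, every edge with y_e ≥ 2 leaves one of these sets.

To obtain property 3, replace W by the set W° of nodes reachable in H[W] from the nodes v∈W with β(v)>0. There are at most p such nodes. We have δ⁺(W°)⊆δ⁺(W). Writing δ⁻ for entering edges, we also have

  y(δ⁺(W°)) − y(δ⁻(W°)) = β(W°) ≥ β(W) = y(δ⁺(W)).

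Since y is positive on δ⁺(W), it follows that δ⁺(W°)=δ⁺(W) and that no flow enters W°. The sets W° are again nested. Removing repetitions and appending U gives the chain. □

**Lemma 4.** *For fixed k, j, and p there is a polynomial-time algorithm for subproblems of level j and size at most p. It either fails or returns a j-proper labeling that is l-good for all l with j ≤ l ≤ r. It does not fail if an exact labeling exists.*

*Proof.* We use downward induction on j. For j=r+1, return the default labels. Now let j ≤ r, and define H and β as in Lemma 3.

*States.* The *boundary* of W⊆U is the set of edges of H with exactly one end in W. A state is a triple (W,λ,η) of the following kind.

- W=U, or W has at most 2p leaving edges in H and has the form described in property 3.
- λ assigns a fitting subset of [k_j] to every boundary edge. At most (2k+3)p of these sets are nonempty.
- η assigns an integer 0 ≤ η_e ≤ max{1, a^j(λ_e)} to every boundary edge, and it is zero on entering edges.

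The states can be listed in polynomial time. There is one state with W=∅ and one with W=U.

*Transitions.* Consider states (W,λ,η) and (W′,λ′,η′) with W⊊W′ that agree on their common boundary edges. Put X=W′∖W. Every edge of H with exactly one end in X receives a label and a value from one of the two states.

For v∈X and i ≤ k_{j+1}, let b′_i(v) be b_i(v) minus the net number of these edges that leave v and have i in their label. Similarly, let β′(v) be β(v) minus the net value leaving v on these edges. We allow a transition from the first state to the second if

(a) H[X] has a flow with values 0 and 1 and net outflow β′, and

(b) (X,b′) is a subproblem of level j+1 on which the algorithm for that level succeeds.

The size of (X,b′) is at most p+2k(2k+3)p. Hence both conditions can be tested in polynomial time. The algorithm looks for a sequence of transitions from ∅ to U and fails if there is none.

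*Correctness.* Suppose a sequence is found. It partitions U into parts X. An edge of H between different parts lies on the boundaries of consecutive states, so its label λ_e and value η_e are well defined. Give it the label λ_e if this set is nonempty. All other edges between different parts get their default label. Inside the parts, use the labelings from (b). The result S is j-proper.

The values η_e and the flows from (a) together have net outflow β. By (1), they respect the bounds a^j(S_e). So S is j-good.

For l>j, send a^l(λ_e) units on each edge of H between different parts. Inside the parts, use the flows that exist because the labelings from (b) are l-good. By the definition of b′, the net outflow is Σ_i a^l_i b_i. So S is l-good.

*Completeness.* Let S\* be an exact labeling, and take the chain and the flow y from Lemma 3. Restrict S\* and y to the boundary of each W_h.

For each i, the number of entering edges with i in their label equals the number of such leaving edges minus b_i(W_h). Summing over i shows that at most 2kp+p entering edges have a nonempty label. Together with the at most 2p leaving edges, this shows that the restrictions are states.

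For consecutive states, (a) holds by property 1. Condition (b) holds by induction, because the sets S\*_e∩[k_{j+1}] form an exact labeling of G[X]. □

*Proof of Theorem 2.* Apply Lemma 4 at level 1 with U=V, where each b_i is 1 at s, −1 at t, and 0 elsewhere. The k given values can be routed, and the paths of such a routing define an exact labeling. So we obtain a labeling S that is j-good for every j.

For each j, compute an integral s-t-flow of value Σ_i a^j_i under the capacities a^j(S_e). Decompose it into unit paths, discard cycles, and send g_j along each path. The load of e is at most

  Σ_j g_j a^j(S_e) = Σ_{i∈S_e} f_i ≤ u_e. □

### 2.3 Approximating maximal k-splittable s-t-flows

Ordinary binary expansions do not give a nested split, because digits may vanish. We use the digits 1 and 2 instead.

**Theorem 5.** *For every fixed k, a feasible flow of value at least (1−ε)OPT_k on at most 2k log₂(1+2/ε) paths can be computed in time polynomial in the input size and 1/ε.*

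*Proof.* Put θ=εA/k. Enumerate all integers N_1 ≥ … ≥ N_k ≥ 0 with sum at most 2k/ε. For each choice, omit the zeros and put f_i=θN_i.

Every positive integer N can be written as Σ_{j=1}^{h} d_j 2^{j−1} with d_j∈{1,2} and h=⌊log₂(N+1)⌋. The length h is monotone in N. Hence the digits of the N_i form a nested split with sizes g_j=2^{j−1}θ. By concavity of the logarithm, its number of pieces is at most

  2 Σ_i log₂(N_i+1) ≤ 2k log₂(1+2/ε).

Run the algorithm of Theorem 2 for every choice and return the best flow found.

Rounding the optimal path values down to multiples of θ gives one of the choices, since OPT_k/θ ≤ 2k/ε. These values can be routed, and their sum is at least OPT_k − kθ ≥ (1−ε)OPT_k. □

## 3 Costs and several commodities

The following bound is obtained by standard rounding, in the manner of [14]. We include it because Section 4 shows that its dependence on ε is optimal. Here the path bounds are part of the input.

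**Theorem 6.** *Suppose the demands of ℓ commodities can be met by a feasible flow of cost at most B that uses at most k_i paths for commodity i. Then one can compute in polynomial time a flow that meets the demands, has cost at most B and congestion at most 1+ε, and uses at most 4ℓk_i/ε + log₂u_max + 1 paths for commodity i.*

*Proof.* We set up a linear program. For each commodity i and each j=0,…,⌊log₂u_max⌋, it has a flow x^{ij} of value v_{ij} on the edges of capacity at least 2^j. Together these flows must respect the capacities and the budget. In addition,

  Σ_j v_{ij} = D_i and Σ_j v_{ij}/2^{j+1} ≤ k_i for every i.

The program is feasible. Put the paths of value less than 2 into class 0, and for j ≥ 1 those with value in [2^j, 2^{j+1}) into class j.

Take a solution and let γ=ε/(2ℓ). For v_{ij}>0, put n_{ij}=⌈v_{ij}/(γ2^j)⌉ and g_{ij}=v_{ij}/n_{ij} ≤ γ2^j. The flow x^{ij}/g_{ij} has integral value n_{ij}. Hence there is an integral flow of the same value and no greater cost under the capacities ⌈x^{ij}_e/g_{ij}⌉. Decompose it into n_{ij} paths and send g_{ij} along each.

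This increases loads only on edges with u_e ≥ 2^j, and by at most γ2^j. Summed over i and j, the increase on e is at most 2ℓγu_e=εu_e. Finally, Σ_j n_{ij} ≤ 2k_i/γ + log₂u_max + 1. □

For the concurrent problem, replace D_i by λD_i in the program, maximize λ, and divide the rounded flow by 1+ε. This gives a feasible flow within a factor 1−ε of the optimum, with the same bound on the number of paths.

## 4 Complexity and non-approximability results

In this section k is part of the input.

### 4.1 Polynomially many additional paths are necessary

**Theorem 7.** *Fix ε ≤ 1/4. Given a network and numbers k and D, it is NP-hard to distinguish between the following cases:*

- *OPT_k ≥ D;*
- *every feasible flow on at most k/(16√ε) paths has value less than (1−ε)D.*

*This holds for acyclic digraphs and for undirected graphs, with only two capacity values.*

The reduction builds a network in which many unit paths have to pass through edges that are also used by large paths. If the large paths correspond to an independent set, there is enough room. Otherwise, the large paths either have to be cut into very many pieces, or they obstruct a whole cut.

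Let L be a fixed positive integer and put q=8L. We use the theorem of Håstad [11] and Zuckerman [18]. For every fixed δ>0, it is NP-hard to distinguish N-vertex graphs with independence number at least N^{1−δ} from those with independence number at most N^δ.

Take δ=1/(2q) and n=⌈N^{1−δ}⌉. By the Ramsey bound of Erdős and Szekeres [6], a graph with independence number at most N^δ and no q-clique has at most (N^δ+1)^{q−1} vertices. For large N this is less than n/4. It is therefore NP-hard to distinguish the following cases for an N-vertex graph Γ.

(Y) Γ has an independent set of size n.

(N) Every set of at least n/4 vertices of Γ contains a q-clique.

The q-cliques of Γ can be listed in polynomial time, and we may assume that there is at least one.

*Stages.* The network has *thick* edges of capacity L and *thin* edges of capacity 1. It consists of R *blocks*, where R is specified below. Each block has one *stage* for every q-clique of Γ. All stages are arranged in a sequence, block after block. Stage number z lies between two *hub* nodes h_{z−1} and h_z.

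Put M=N+8. If stage z belongs to the clique Q, then for each v∈Q it contains a path of thick edges

  x_1, y_1, x_2, y_2, …, x_M, y_M,

called the *segment* of v. There are 2L thin edges from h_{z−1} to each x_i, and 2L thin edges from each y_i to h_z.

A *gate* is an edge of a segment that can be traversed from an x-node to a y-node. Each segment has μ gates, where μ=M in the directed network and μ=2M−1 in the undirected one. In both cases μ ≥ N+8. Put T=(q−1)μL. Add T thin edges from s to the first hub and T thin edges from the last hub to t.

*Tracks.* Block r has two further nodes s_r and t_r. There are n thick edges from s to s_r and n thick edges from t_r to t. For each vertex v of Γ, join s_r, the segments of v in block r in their order, and t_r by thick edges. The resulting path is the *track* of v in block r.

The directed network is acyclic. In both versions, a simple s-t-path without thin edges follows exactly one track.

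Finally, put

  R=⌈T/n⌉, k=Rn+T, D=RnL+T.

The construction has polynomial size. Since n ≤ μL, we have

  T ≤ Rn ≤ 8μL², k ≤ 2Rn, D ≤ 16μL³.  (2)

**Lemma 8.** *In case (Y) there is a feasible flow of value D on k paths. For every r, it saturates the edges from s to s_r and from t_r to t.*

*Proof.* In each block, send L units along the track of each of n independent vertices. A clique contains at most one of these vertices, so every stage has at least q−1 unused segments. Their gates have room for T unit paths from one hub to the next. The thin edges suffice because each node lies on at most two gates. Joining these paths at the hubs gives T further s-t-paths of value 1. □

Now let F be any flow of congestion at most ρ, where ρ ≥ 1. Call a path *heavy* if its value exceeds ρ. A heavy path uses no thin edge, so it follows a track. Call a block *crowded* if at least n/4 of its tracks carry a heavy path.

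Let in_r be the flow from s to s_r and out_r the flow from t_r to t. Define

  ψ_r = |F| − Σ_{r′<r} out_{r′} − Σ_{r′>r} in_{r′}.

**Lemma 9.** *Every block satisfies ψ_r ≤ ρ(N+qμ)L. In case (N), every crowded block satisfies*

  ψ_r < ρ(N+qμ)L − q(μ−1).

*Proof.* Choose a stage z of block r, with clique Q. Let X consist of the following nodes:

- s and the hubs h_0,…,h_{z−1};
- all nodes of earlier stages and the x-nodes of stage z;
- s_{r′} for r′ ≤ r and t_{r′} for r′<r.

The edges that can be traversed from X to its complement are the following:

- the edges from t_{r′} to t for r′<r, and those from s to s_{r′} for r′>r;
- one edge of the track of v in block r, for each v∉Q;
- the qμ gates of stage z.

The last two groups have total load at most ρ(N+qμ)L. Every path of F uses at least one edge of the cut, which gives the first bound.

If the block is crowded and (N) holds, we can choose Q so that all its q tracks carry a heavy path. Each of these paths has value greater than 1 and uses μ edges of the cut. The total load of the cut therefore exceeds |F|+q(μ−1). □

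*Proof of Theorem 7.* Let L=⌊1/(2√ε)⌋. Then ε ≤ 1/(4L²) and 1/(16√ε) ≤ L/4. Lemma 8 handles case (Y). In case (N), let F be a feasible flow on at most kL/4 paths, and take ρ=1.

Suppose some block r is crowded. By Lemma 9,

  |F| < RnL + (N+qμ)L − q(μ−1) = D − L(7μ−N−8) ≤ D − 6μL.

By (2), this is less than (1−1/(4L²))D.

Suppose no block is crowded. Each track has capacity L, so the heavy paths carry less than RnL/4 in total. Every other path carries at most 1, and there are at most kL/4 ≤ RnL/2 of them. Hence |F|<3D/4.

In both cases |F|<(1−ε)D. □

### 4.2 Tight bounds for costs and for two commodities

In the preceding proof, the unit paths lose a fraction of order 1/L of their value. They make up only a fraction of order 1/L of the whole flow, and this accounts for the square root. A budget prevents the rest of the network from making up for their loss.

**Theorem 10.** *Fix ε ≤ 1/8. Given a single-commodity network with costs and numbers k, D, and B, it is NP-hard to distinguish between the following cases:*

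- *there is a feasible flow of value D and cost at most B on k paths;*
- *there is no flow of value D, cost at most B, and congestion at most 1+ε on k/(128ε) paths.*

*This holds for acyclic digraphs and for undirected graphs, with two capacity values and u_max ≤ 1/ε.*

*Proof.* Use the same network with L=⌊1/(8ε)⌋. Then εq ≤ 1 and 1/(128ε) ≤ L/8. The edges from s to s_r get cost r−1, the edges from t_r to t get cost R−r, and all other edges get cost 0. The cost of any flow F is then

  Σ_r ((r−1)in_r + (R−r)out_r) = R|F| − Σ_r ψ_r.

Let B=R(R−1)nL, which is the cost of the flow in Lemma 8.

Assume (N). Suppose F has value D, cost at most B, congestion at most ρ=1+ε ≤ 9/8, and at most kL/8 ≤ RnL/4 paths. The budget gives

  Σ_r ψ_r ≥ RD − B ≥ RT.  (3)

The paths that are not heavy carry at most ρRnL/4. The heavy paths carry at most ρnL in any block, and at most ρnL/4 in a block that is not crowded. If fewer than half of the blocks were crowded, we would obtain

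  |F| ≤ ρRnL(1/4+1/2+1/8) < RnL < D.

So at least half of the blocks are crowded. Averaging the bounds of Lemma 9 and using (3), we get

  T < ρ(N+qμ)L − q(μ−1)/2.

Since qμL−T=μL and εq ≤ 1, this implies 4L(μ−1) < 2NL+2μL. Thus μ<N+2, a contradiction. □

**Corollary 11.** *Fix ε ≤ 1/4. Unless P=NP, no polynomial-time algorithm approximates the concurrent problem for two commodities within 1−ε while using at most k_1/(16ε) paths for the first commodity. This holds without costs, and even if the second commodity may use arbitrarily many paths.*

*Proof.* Let L=⌊1/(4ε)⌋, so that ε ≤ 1/(4L) and 1/(16ε) ≤ L/2. Build the network with a single block and delete the thin edges at s and t. Commodity 1 runs from s to t, with k_1=n and D_1=nL. Commodity 2 runs from the first hub to the last, with k_2=D_2=T. In case (Y), both demands can be met as in Lemma 8.

Assume (N), and suppose commodity 1 sends at least 3nL/4 on at most nL/2 paths. Its heavy paths then carry at least nL/4, so the block is crowded. The cut in the proof of Lemma 9 separates the terminals of commodity 2. Each of its gates has less than L−1 units of capacity left. Hence commodity 2 sends less than

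  NL + qμ(L−1) = T + NL − 7μL ≤ T − 6μL < (1−ε)T. □

### 4.3 Logarithmic factors do not help

Theorem 7 concerns fixed ε. It leaves room for a bound such as k·polylog(|E|/ε). The last theorem excludes such a bound for algorithms whose running time is polynomial in the input size and 1/ε.

**Theorem 12.** *Let 0<γ<1, and assume that NP is not contained in quasi-polynomial time. Then no polynomial-time algorithm always finds a feasible flow of value at least (1−1/|E|)OPT_k on k·2^{(log|E|)^{1−γ}} paths. This holds for acyclic digraphs with two capacity values.*

*Proof.* A label cover instance consists of a bipartite graph with sides X and Y, label sets for its vertices, and a map π_{xy} for each edge xy. The edge is satisfied if π_{xy} maps the label of x to the label of y.

We use the PCP theorem with parallel repetition [16], in the regular form given in [8]. For every w, a SAT instance of size ν can be turned in time ν^{O(w)} into a biregular label cover instance. If the formula is satisfiable, all edges can be satisfied. Otherwise at most a fraction 2^{−Ω(w)} can be satisfied.

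Replace each vertex by as many copies as its degree, and join all copies of adjacent vertices. This preserves the optimal fraction. We may thus assume that |X|=|Y|=n and that all degrees equal d. Let m=nd. Let Z be the number of pairs consisting of a vertex and one of its labels; we may assume Z ≥ 8.

*Construction.* Put R=⌈(m+Z)/n⌉. The network has hubs s=h_0,h_1,…,h_R=t and R layers. Layer j has a node for every vertex v and a *label node* for every pair (v,a). Its edges are the following:

- edges of capacity d from h_{j−1} to each label node, and from each label node to h_j;
- for x∈X, an edge from s to x and a *link* from x to each (x,a), all of capacity d;
- for y∈Y, a link from each (y,b) to y and an edge from y to t, all of capacity d;
- for each edge xy and each label a of x, an edge of capacity 1 from (x,a) to (y,π_{xy}(a)), called a *constraint edge*.

Let k=2Rn and D=Zd+Rm. Then D ≤ 2Rm and |E| ≥ 16R, so D/|E| ≤ m/8.

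*Satisfiable instances.* Let σ satisfy all edges. For each edge xy, send one unit along the path that visits (x,σ(x)) and (y,σ(y)) in every layer. In addition, in each layer j send d units along each of the following routes:

- from s through x and (x,σ(x)) to h_j, for every x;
- from h_{j−1} through (y,σ(y)) and y to t, for every y;
- from h_{j−1} to h_j through every label node not chosen by σ.

These routes satisfy flow conservation at the hubs. They form a d-integral flow that decomposes into Z−n+Rn paths. Altogether we obtain a feasible flow of value D on at most m+Z+Rn ≤ k paths.

*Decoding.* Let F be a feasible flow of value at least D−m/8 on at most Ck paths, where C ≥ 1. The edges leaving s have total capacity D, so their total unused capacity is at most m/8. Each layer sends at most m units to t through its vertex nodes. It follows that at least Zd−m/8 units enter each layer from its first hub, and at least that much leaves towards its second hub.

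Hence, in each layer, the edges from the first hub have total unused capacity at most m/8. The same holds for the edges into the second hub. The links at X carry at least 7m/8. By flow conservation at the label nodes of X, the constraint edges of the layer carry at least 3m/4.

Every path contains at most two links. So some layer has at most 4Cn links with positive flow, and we fix such a layer. Call a vertex *large* if more than 16C of its links carry flow. There are at most n/4 large vertices, and their links carry at most m/4 in total. Call a label node *listed* if its link carries flow and its vertex is not large.

At a label node of X, the flow on constraint edges is at most the flow on its link plus the unused capacity of its edge to the second hub. At a label node of Y, the same holds with the edge from the first hub. Thus the constraint edges at unlisted nodes carry at most m/4+m/8+m/8=m/2. Consequently, at least m/4 constraint edges join two listed nodes.

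Give every vertex a uniformly random listed label, or an arbitrary label if it has none. Both ends of a constraint edge between listed nodes are chosen with probability at least 1/(16C)². For a fixed edge xy, these events are disjoint. Hence some assignment satisfies at least a fraction 1/(1024C²) of the edges.

Finally, choose w=⌈(log ν)^c⌉ with a constant c>1/γ. The network has quasi-polynomial size. For C=2^{(log|E|)^{1−γ}} we have log C=o(w). So, for large ν, an unsatisfiable formula admits no flow of value (1−1/|E|)D on Ck paths. An algorithm as in the theorem would therefore decide SAT in quasi-polynomial time. □
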